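# Where to Draw the Line? Tight Worst-Case Costs for HITs with Several Correct Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the leading answers to a multiple-choice human intelligence task (HIT) are nearly tied, singling out one of them is expensive. Abraham et al. suggested returning several answers instead, and left the idea for future research. We determine its worst-case cost for IID votes. A stopping rule must return the $j$ most probable answers, for some $j\le k$ of its choice, with probability $1-\delta$ whenever the first and $(k+1)$-st probabilities differ by at least $\epsilon$. For all $k\ge1$, $\epsilon\le 1/4$ and $\delta\le 1/20$, the optimal expected number of votes is

$$\Theta\left(\frac{\kappa}{\epsilon^2}\cdot\frac{\ln^{3/2}(1/\delta)}{\sqrt{\ln(\kappa/\delta)}}\right),\qquad \kappa=\min(k,1/\epsilon).$$

For constant $\delta$ and large $\kappa$, this improves on the bound given by simultaneous confidence intervals by a factor of order $\ln^{3/2}\kappa$. We also construct an example, with many answers and a large fixed number of votes, in which cutting the list at the largest vote difference loses this entire factor.

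**Keywords:** Crowdsourcing; stopping rules; gold HITs; ranking; lower bounds.

## 1 Introduction

Crowd labels are bought one vote at a time, and a stopping rule decides when enough have been bought. For a multiple-choice HIT, the cost is governed by the *bias*, the difference between the two largest answer probabilities. Abraham et al. [1] analyze a rule that finds the top answer with probability $1-O(\delta)$ when the bias is at least $\epsilon$. Its expected cost is $O(\rho^{-2}\log\frac1{\delta\rho})$, where $\rho$ is the bias plus $\epsilon$.

Suppose a HIT asks what the query `jaguar` means, and 41% of workers choose the car while 40% choose the animal. Ordering these two answers is costly and of little use. A *gold* HIT, used to grade workers, should accept both. What matters is that no rejected answer is more popular than an accepted one. We call a nonempty set of answers with this property a *top set*.

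The last section of [1] proposes to return several answers once a large vote difference appears below them. We ask how far this approach can go. Let the requester accept up to $k$ answers, and let $\mathtt{bias}_k$ be the difference between the largest and the $(k+1)$-st largest probability. Throughout,

$$\kappa=\min(k,1/\epsilon),\qquad L=\ln(1/\delta),\qquad N=N(k,\epsilon,\delta)=\frac{\kappa}{\epsilon^2}\cdot\frac{L^{3/2}}{\sqrt{L+\ln\kappa}}.$$

We have three results, all for IID votes.

**1. A lower bound.** Let $\epsilon\le1/4$ and $\delta\le1/20$. Any rule that finds a top set of size at most $k$ with probability $1-\delta$ whenever $\mathtt{bias}_k\ge\epsilon$ has worst-case expected cost $\Omega(N)$. This holds even if the rule knows the probabilities up to a permutation of the answers.

**2. A matching stopping rule.** Expected cost $O(N)$ suffices. On the HITs used in the lower bound, ordering two answers of adjacent rank, named in advance, costs $\Omega(\kappa L/\epsilon^2)$. For $\ln\kappa\gg L$ this is much more than $N$. So the rule draws a correct line between two adjacent answers with too few votes to order any prescribed adjacent pair.

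If $k\ge2/\epsilon$, no assumption about differences is needed, because a top probability of at least $\epsilon$ forces $\mathtt{bias}_k\ge\epsilon/2$. For $\epsilon\le1/4$ and constant $\delta\le1/20$, the worst-case cost of such HITs is therefore $\Theta(\epsilon^{-3}/\sqrt{\ln(1/\epsilon)})$, however many ties they contain.

**3. An example against the largest vote difference.** Let $k$ be large and $n$ sufficiently large in terms of $k$. There is a HIT on which cutting at the largest difference after $n$ votes fails with probability at least $1/10$. Our rule fails on it with probability at most $1/20$, at expected cost $O(n/\ln^{3/2}k)$.

Sections 2 and 3 cover earlier work and the model. Sections 4, 5 and 6 prove the three results, and Section 7 discusses their limits.

## 2 Related work

Selecting the most probable outcome of a multinomial distribution goes back to Bechhofer et al. [2]. The case $k=1$ of our bound, $\Theta(L/\epsilon^2)$, is classical. Hung and Fithian [6] verify the leading ranks by testing adjacent counts. Jeong and Chung [8] recover the top two answers of crowdsourcing tasks, so their output size is fixed in advance.

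The closest problem is that of Katariya et al. [10], who split bandit arms at the largest gap between adjacent means. They detect gaps by simultaneous confidence intervals. In our setting that technique costs $O(\kappa\epsilon^{-2}\ln(\kappa/\delta))$. We use it when $\delta$ is very small, and claim no novelty for that case. Unlike [10], we accept any correct split.

Degenne and Koolen [4] determine the cost of pure exploration with several acceptable outputs, for a fixed instance as $\delta\to0$. In that limit $N\sim\kappa L/\epsilon^2$, and the saving found here is invisible. Simchowitz et al. [13] prove lower bounds at moderate confidence by permuting and swapping arms. We also swap answers, but must handle a pair whose ranks depend on the data.

Elboim et al. [5] study randomly perturbed lattices. For Gaussian perturbations on the line, both the probability of a hole of length $\ell$ and the optimal tail of the distance in a matching to the lattice are $\exp(-\Theta(\ell^3))$. The same cubic law underlies our rate.

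Impagliazzo et al. [7] cut a list of frequent items at a uniformly random threshold. Our threshold is drawn with exponential weights, as in the mechanism of McSherry and Talwar [12]. To our knowledge the score we use, its analysis, and the rate $N$ are new.

## 3 Preliminaries

A HIT has a finite set $S$ of answers, with $|S|>k$. A stopping rule, possibly randomized, asks workers one at a time at unit cost. It ends by returning a nonempty set of at most $k$ answers or by giving up. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute. In particular, they do not depend on $|S|$.

**Probabilistic assumptions.** Votes are IID from an unknown distribution $p$ on $S$, with sorted values $p_{(1)}\ge p_{(2)}\ge\cdots$. Thus $\mathtt{bias}_k=p_{(1)}-p_{(k+1)}$. A nonempty set $A$ is a top set if $p_i\ge p_j$ for all $i\in A$ and $j\notin A$. We write $X_i$ for the number of votes for answer $i$.

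**Tools.** We use the following standard facts.

- **(F1)** After $n$ votes, $\Pr[\exists i:|X_i-np_i|>d]\le n/d^2$, by Chebyshev's inequality.
- **(F2)** Multinomial counts satisfy $\Pr[X_i>t_i\ \forall i\in I]\le\prod_{i\in I}\Pr[X_i>t_i]$, and likewise with $<$ in place of $>$ [9].
- **(F3)** If $Z$ is a function of at most $m$ independent variables, and changing any one changes $Z$ by at most $c$, then $\operatorname{Var}Z\le mc^2$ [3].
- **(F4)** Independent symmetric variables $\xi_i$ satisfy Lévy's inequality, $\Pr[\max_i|\xi_i|\ge t]\le2\Pr[|\sum_i\xi_i|\ge t]$ [11].
- **(F5)** For $X$ Poisson with mean $\lambda$ and $v>0$, $\Pr[X\ge\lambda+v]\le e^{-v^2/(2(\lambda+v))}$ and $\Pr[X\le\lambda-v]\le e^{-v^2/(2\lambda)}$ [3].

The next bound can be summed over any number of rare answers.

**Lemma 1.** *If $X$ is binomial with mean $\lambda\le M$, and $2\sqrt M\le d\le2M$, then*

$$\Pr[|X-\lambda|\ge d]\le4(\lambda/M)\,e^{-d^2/(4M)}.$$

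*Proof.* Let $\theta=d/(2M)\le1$. Then $\mathbb E e^{\pm\theta(X-\lambda)}\le e^{\lambda\theta^2}$. Markov's inequality for $\cosh(\theta(X-\lambda))-1$ bounds the probability by $(e^{\lambda\theta^2}-1)/(\cosh(\theta d)-1)$. The numerator is at most $(\lambda/M)e^{M\theta^2}$ by convexity. The denominator is at least $e^{\theta d}/4$, since $\theta d\ge2$. ∎

## 4 Lower bound for all stopping rules

### 4.1 Construction

Let $\epsilon\le1/4$, $K=k+1$ and $\gamma=4\epsilon$. Assign the ranks $1,\dots,K$ to $K$ fixed answers uniformly at random. The answer of rank $j$ gets probability

$$q_j=q_1e^{-\gamma(j-1)},\qquad q_1=\frac{1-e^{-\gamma}}{1-e^{-\gamma K}}.$$

All other answers get probability zero and are ignored below. The bounds $\min(y,1)/2\le1-e^{-y}\le y$ and $q_1\ge1/K$ give

$$\frac1{2\kappa}\le q_1\le\frac8\kappa .$$

By concavity, $1-e^{-\gamma k}\ge\frac12(1-e^{-\gamma K})$. Hence $\mathtt{bias}_k=q_1-q_K\ge\frac12(1-e^{-\gamma})\ge\epsilon$.

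**Discussion.** Exchanging ranks $j$ and $j+1$ changes the vote distribution by $\gamma(q_j-q_{j+1})=O(\epsilon^2/\kappa)$ in Kullback–Leibler divergence. Wald's bound [14] says that testing two hypotheses at divergence $D$ with error $\delta\le1/20$ takes $\Omega(L/D)$ expected samples. So ordering a prescribed adjacent pair costs $\Omega(\kappa L/\epsilon^2)$.

A rule that chooses its own cut can profit from luck. The following heuristic, which the proofs do not use, shows by how much. After $n$ votes, adjacent expected counts are $\Delta$ standard deviations apart, with $\Delta^2\approx n\epsilon^2/\kappa$. A hole of length $\ell$ in the counts requires about $\ell/\Delta$ of them to move by about $\ell$. So the longest hole has $\ell^3\approx\Delta\ln\kappa$. Two adjacent answers are swapped across it with odds about $e^{-\ell\Delta}$. Setting $\ell\Delta=L$ gives $\Delta^2\approx L^{3/2}/\sqrt{\ln\kappa}$.

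### 4.2 Analysis

**Theorem 1.** *Let $k\ge1$, $\epsilon\le1/4$ and $\delta\le1/20$. Suppose a rule returns a top set with probability at least $1-\delta$ on every HIT of this construction. Then its expected cost on one of them is $\Omega(N)$.*

Let the *data* consist of the rule's random coins and the first $n$ votes, whether or not the rule asks for them all. The posterior probability of a ranking is proportional to $\exp(-\gamma\sum_\alpha\operatorname{rank}(\alpha)X_\alpha)$. So exchanging the ranks of answers $\alpha$ and $\beta$ multiplies it by

$$\exp\big(\gamma\,(\operatorname{rank}(\alpha)-\operatorname{rank}(\beta))\,(X_\alpha-X_\beta)\big).\tag{1}$$

Let $Y_j$ be the count of the answer of rank $j$, let $\lambda_j=nq_j$, and let $w=L/(20\gamma)$. Some $Y_j$ may be much farther than $w$ from its mean. The main step shows that the data do not reveal which.

**Lemma 2.** *There is an integer $n\ge0$ with $n+1=\Omega(N)$ such that $\lambda_j-\lambda_{j+1}\le w$ for all $j<K$, and every rank $\hat\jmath$ determined by the data satisfies*

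$$\Pr\big[\,|Y_{\hat\jmath}-\lambda_{\hat\jmath}|>3w\,\big]\le1/10.$$

*Proof.* Choose a large absolute constant $C$, and then a constant $\kappa_0$ that is large in terms of $C$. If $\kappa\le\kappa_0$, take $n=\lfloor w^2/L\rfloor$. Then $n+1=\Omega(N)$, consecutive means differ by at most $\gamma n\le w$, and (F1) gives the claim.

For $\kappa>\kappa_0$, put

$$m=\Big\lceil C\sqrt{1+(\ln\kappa)/L}\,\Big\rceil,\qquad M=\frac{w^2}{mL}=\frac{w}{20\gamma m},\qquad n=\lfloor M/q_1\rfloor .$$

Then $n+1\ge\kappa M/8=\Omega(N)$ and $n\le2\kappa M$. All $\lambda_j$ are at most $M$, and consecutive ones differ by at most $\gamma M=w/(20m)$. Since $\gamma\le4/\kappa$, a large $\kappa_0$ ensures $120\gamma m^3\le1$, that is,

$$3mw\le M/(2m).\tag{2}$$

Call a quantity *negligible* if it tends to zero as $C\to\infty$, uniformly in the other parameters. We have $m\ge C$ and $m^2L\ge C^2(1+\ln\kappa)$. So $m^{O(1)}e^{-\Omega(mL)}$ and $\kappa m^{O(1)}e^{-\Omega(m^2L)}$ are negligible.

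*Step 1: crude bounds.* Call rank $j$ *high* if $\lambda_j>M/m$, and *low* otherwise. Let $\mathcal G$ be the event that $|Y_j-\lambda_j|$ is at most $mw$ for all ranks and at most $w$ for all low ranks. Lemma 1, applied with the pairs $(M,mw)$ and $(M/m,w)$, gives $\Pr[\text{not }\mathcal G]\le16\kappa m\,e^{-m^2L/4}$. This is negligible. With the pair $(M,w)$, it gives

$$\Pr[|Y_j-\lambda_j|\ge w]\le4e^{-mL/4}\quad\text{for every }j.\tag{3}$$

The *neighbors* of a high rank $j$ are the ranks $i$ with $|\lambda_i-\lambda_j|\le3mw$. By (2) their means are at least $M/(2m)$, so these means are at least $\gamma M/(2m)=w/(40m^2)$ apart. Hence there are at most $Q=250m^3$ neighbors.

*Step 2: the sorted counts are regular.* Call the data *regular* if, for every high rank $j$:

- (a) fewer than $\max(j-m,1)$ counts exceed $\lambda_j+2w$;
- (b) fewer than $\max(K+1-j-m,1)$ counts are below $\lambda_j-2w$;
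- (c) at most $Q$ counts are within $mw$ of $\lambda_j$.

These conditions do not involve the hidden ranking. On $\mathcal G$, condition (c) holds.

Suppose $\mathcal G$ holds and (a) fails at $j$. At most $\max(j-2m,0)$ of the counts above $\lambda_j+2w$ have rank at most $j-2m$. So at least one has rank $i>j-2m$, and at least $m$ do if $j\ge2m$. Each such $i$ has $\lambda_i\le\lambda_j+w$, hence $Y_i>\lambda_i+w$. On $\mathcal G$, each is also a neighbor of $j$.

Let $\nu=4Qe^{-mL/4}$, which is at most $e^{-mL/5}$ for large $C$. There are at most $nm/M\le2\kappa m$ high ranks. By (F2) and (3), the probability that $\mathcal G$ holds and (a) fails somewhere is at most $2m\nu+2\kappa m\nu^m$, which is negligible. The same argument, counting ranks from the bottom, handles (b).

*Step 3: the posterior.* Fix regular data and a high rank $j$. Let $\alpha$ be an answer with $X_\alpha>\lambda_j+3w$. By (a), $j>m$ and fewer than $j-m$ counts exceed $\lambda_j+2w$. So in any ranking that gives $\alpha$ rank $j$, some $\beta$ of rank at most $j-m$ has $X_\beta\le\lambda_j+2w$.

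Exchange $\alpha$ with the first such $\beta$. By (1), the posterior probability grows by a factor of at least $e^{\gamma mw}=e^{mL/20}$. This map is one-to-one, because it is undone by exchanging $\alpha$ with the new holder of rank $j$. Hence $\alpha$ has rank $j$ with posterior probability at most $e^{-mL/20}$. By (b), the same holds if $X_\alpha<\lambda_j-3w$. Now (c) gives

$$\Pr\big[\,3w<|Y_j-\lambda_j|\le mw\mid\text{data}\,\big]\le Qe^{-mL/20}.$$

This bound is negligible. It applies to $j=\hat\jmath$ whenever that rank is high, because it is conditional on the data. Low ranks and deviations above $mw$ are covered by $\mathcal G$. For large $C$ the negligible terms sum to at most $1/10$. ∎

*Proof of Theorem 1.* Take $n$ from Lemma 2, and let $T$ be the cost. If the rule returns a set $A$ with $T\le n$, put $\hat\jmath=|A|$. Otherwise put $\hat\jmath=1$. Lemma 2, applied to $\hat\jmath$ and $\hat\jmath+1$, gives $\Pr[Y_{\hat\jmath}-Y_{\hat\jmath+1}>7w]\le1/5$.

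Let $\mathcal E$ be the event that $T\le n$, the output is a top set, and $Y_{\hat\jmath}-Y_{\hat\jmath+1}\le7w$. For fixed data, exchanging ranks $\hat\jmath$ and $\hat\jmath+1$ maps the rankings in $\mathcal E$ one-to-one to rankings for which the output is wrong. By (1), it multiplies posterior probabilities by at least $e^{-7\gamma w}\ge\sqrt\delta$. Hence $\delta\ge\sqrt\delta\,\Pr[\mathcal E]$, and

$$\Pr[T\le n]\le\delta+\sqrt\delta+1/5<1/2.$$

So $\mathbb E T\ge(n+1)/2=\Omega(N)$, on average over the ranking. ∎

## 5 Stopping rule for several correct answers

### 5.1 Algorithm

Fix $\epsilon\le1$ and $\delta\le1/20$. In this section $m=2\kappa$ and $\Lambda=\ln m$. The rule runs one of two tests.

**Gap test (if $\Lambda<10L$).** Collect $n=\lceil7200\,\kappa\epsilon^{-2}\ln(m/\delta)\rceil$ votes. Cap all counts at $M=2n/\kappa$, and let $d=n\epsilon/(30\kappa)$. If the $j$-th and $(j+1)$-st largest capped counts differ by more than $2d$ for some $j\le k$, return the $j$ leading answers. Otherwise give up.

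**Threshold test (if $\Lambda\ge10L$).** Let $n=\lceil CN\rceil$ for a large absolute constant $C$.

1. Collect $n$ votes, with frequencies $\hat p_i$. Let $B=\{i:\hat p_i\ge\hat p_{(k+1)}+\epsilon/2\}$ and $M=n(\hat p_{(k+1)}+0.8\epsilon)$. Let $J$ be the set of points of $\mathbb Z+\frac12$ in $[M-0.2n\epsilon,\,M]$.
2. Collect a Poisson$(n)$ number of fresh votes, with counts $X_i$. Define
$$a=12\sqrt{L\Lambda},\quad b=8\sqrt{aM},\quad f_i(x)=a\,e^{-|X_i-x|/b},\quad F(x)=\sum_{i\in B}f_i(x).\tag{4}$$
3. Draw $x\in J$ with probability proportional to $e^{-F(x)}$. Return $\{i\in B:X_i>x\}$, or give up if this set is empty.

**Discussion.** Every count repels the threshold. If the counts on one side push harder, a nearby threshold has much larger weight, so the chosen threshold is almost always balanced. Now suppose a nearby count has some chance of being on the wrong side. Reflecting it across the threshold leaves the weight unchanged but upsets the balance. So errors cannot be much more likely than imbalance.

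### 5.2 Analysis

**Theorem 2.** *Let $k\ge1$, $\epsilon\le1$ and $\delta\le1/20$. On every HIT the rule has expected cost $O(N)$, and with probability at least $1-\delta$ both of the following hold.*

*(a) If a set is returned, it is a top set of size at most $k$.*

*(b) If $\mathtt{bias}_k\ge\epsilon$, a set is returned.*

The core of the proof makes no assumption about the means of the counts.

**Lemma 3.** *Let $\delta\le1/20$ and $\Lambda=\ln m\ge10L$. Let $X_i$, $i\in B$, be at most $m$ independent Poisson variables with arbitrary means $\lambda_i$. Let $M>0$, use the notation (4), and let $J\subseteq[M/2,M]$ be a set of consecutive points of $\mathbb Z+\frac12$ with*

$$|J|\ge20\,mab/\Lambda.\tag{5}$$

*Draw $x\in J$ with probability proportional to $e^{-F(x)}$. With probability at least $1-\delta/2$,*

$$\{i\in B:X_i>x\}=\{i\in B:\lambda_i\ge x+\tfrac12\}.$$

*Proof.* Say that $i$ is *misplaced at $x$* if it lies in exactly one of these two sets. Write $W(x)=e^{-F(x)}$ for the weight of $x$, and $Z=\sum_{x\in J}W(x)$.

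Since $|J|\le2M$ and $m\ge20^{10}$, condition (5) gives $\sqrt M\ge80a^{3/2}m/\Lambda\ge10^{10}a^{3/2}$. It follows that

$$\sqrt\Lambda\le a\le b\le M/4,\qquad b^3\le M^2/8.\tag{6}$$

*Step 1: $Z$ is large and concentrated.* For each $i$,

$$\sum_{x\in\mathbb Z+1/2}f_i(x)=\frac a{\sinh(1/(2b))}\le2ab.$$

By (5), the average of $F$ over $J$ is at most $\Lambda/10$. Jensen's inequality then gives, for every outcome,

$$Z\ge|J|\,m^{-1/10}\ge b.\tag{7}$$

Deleting the term $f_i$ from $F$ increases $Z$ by between $0$ and $2ab$. So changing $X_i$ changes $Z$ by at most $2ab\le|J|\Lambda/(10m)$. By (F3), (7) and Chebyshev's inequality,

$$\Pr[Z<\mathbb EZ/2]\le\Lambda^2m^{-4/5}\le m^{-1/2}\le\delta^5.\tag{8}$$

*Step 2: unbalanced thresholds have little weight.* For a given $x$, let $\sigma_i$ be the sign of $X_i-x$, and let $G(x)=\sum_i\sigma_if_i(x)$. Call $x$ *unbalanced* if $F(x)\le\Lambda$ and $|G(x)|\ge a/3$.

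By (6), there is an integer $s$ such that $\eta=s/b$ equals $t\sqrt{L/\Lambda}$ for some $t\in[1,2]$. Note that $\eta<1$. Since $|X_i-(x\pm s)|\ge|X_i-x|\mp\sigma_is$,

$$F(x\pm s)\le\sum_if_i(x)e^{\pm\sigma_i\eta}=F(x)\cosh\eta\pm G(x)\sinh\eta.$$

If $x$ is unbalanced, one of the two signs gives

$$F(x\pm s)-F(x)\le\Lambda\eta^2-a\eta/3=(t^2-4t)L\le-3L.$$

Thus $W(x)\le\delta^3\big(W(x+s)+W(x-s)\big)$. As $W\le1$ and $s\le b\le Z$, the unbalanced points of $J$ have total weight at most $2\delta^3(Z+s)\le4\delta^3Z$.

*Step 3: misplaced counts near the threshold.* Fix $x\in J$ and put $y=x+\frac12$. Condition on all distances $d_i=|X_i-x|$. This fixes every $f_i(x)$ and leaves the signs independent. Call $i$ *near* if $d_i\le b$, and *far* otherwise. For near $i$, the odds of $\sigma_i=+1$ against $\sigma_i=-1$ are

$$\lambda_i^{2d_i}\frac{(x-d_i)!}{(x+d_i)!}=\Big(\frac{\lambda_i}{y}\Big)^{2d_i}\prod_{j=1}^{d_i-1/2}\Big(1-\frac{j^2}{y^2}\Big)^{-1}.$$

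The last product lies in $[1,2]$, because $\sum_jj^2/y^2\le4b^3/M^2\le1/2$. So a near $i$ is misplaced with conditional probability $\pi_i\le2/3$.

Let $\sigma'$ be a conditionally independent copy of the signs. Then $\Pr[\sigma_i\ne\sigma_i']=2\pi_i(1-\pi_i)\ge\frac23\pi_i$. The function $r\mapsto1-\prod_i(1-r\pi_i)$ is concave on $[0,1]$ and vanishes at $0$. Therefore

$$\Pr[\text{some near }i\text{ has }\sigma_i\ne\sigma_i']\ge\tfrac23\Pr[\text{some near }i\text{ is misplaced}].$$

On the event on the left, one of the independent symmetric variables $(\sigma_i-\sigma_i')f_i(x)$ has absolute value at least $2a/e>2a/3$. Their sum is the difference of two copies of $G(x)$. By (F4), the left side is at most $4\Pr[|G(x)|\ge a/3]$. Hence, conditionally on the distances,

$$\Pr[\text{some near }i\text{ is misplaced}]\le6\Pr[|G(x)|\ge a/3].$$

Multiply by $W(x)\mathbf 1\{F(x)\le\Lambda\}$, take expectations, and sum over $J$. By Step 2, the points with $F(x)\le\Lambda$ and a near misplaced count have expected total weight at most $24\delta^3\,\mathbb EZ$.

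*Step 4: misplaced counts far from the threshold.* Fix $x\in J$, and let $E_i$ be the event that $i$ is far and misplaced. Put $u=|\lambda_i-y|$. On $E_i$, the count passes $y$ by at least $b/2$ in the wrong direction. By (F5), and since $(u+b/2)/(2M+u)\ge b/(4M)$,

$$\Pr[E_i]\le\exp\Big(-\frac{(u+b/2)^2}{2(2M+u)}\Big)\le\exp\Big(-\frac{(u+b/2)\,b}{8M}\Big)=e^{-4a-8au/b}.$$

Also $\mathbb E|X_i-x|\le u+\frac12+\sqrt{2M+u}\le2u+b$. By Jensen's inequality, $\mathbb Ef_i(x)\ge ae^{-1-2u/b}$. Hence $\Pr[E_i]\le e^{-4a}\,\mathbb Ef_i(x)$.

Drop the argument $x$, and let $F_i=F-f_i$, which is independent of $X_i$. Since $0\le f_i\le a$,

$$\begin{aligned}
\mathbb E[W;\,F\le\Lambda,\,E_i]&\le\Pr[E_i]\;\mathbb E[e^{-F_i};\,F_i\le\Lambda]\\
&\le e^{-4a}\,\mathbb E[f_ie^{-F_i};\,F_i\le\Lambda]\\
&\le e^{-3a}\,\mathbb E[f_iW;\,F\le\Lambda+a].
\end{aligned}$$

The sum over $i$ is at most $(\Lambda+a)e^{-3a}\,\mathbb EW\le\delta^3\,\mathbb EW$, because $\Lambda\le a^2$ and $a\ge12L$. So the points with $F(x)\le\Lambda$ and a far misplaced count have expected total weight at most $\delta^3\,\mathbb EZ$.

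*Step 5: conclusion.* By (7), the points with $F(x)>\Lambda$ have total weight at most $|J|/m\le m^{-9/10}Z\le\delta^3Z$. Let $Z'$ be the total weight of the points at which some count is misplaced. We have shown that $\mathbb EZ'\le26\delta^3\,\mathbb EZ$. By (8), the failure probability is

$$\mathbb E[Z'/Z]\le52\delta^3+\delta^5\le\delta/2.\qquad∎$$

*Proof of Theorem 2.* Both tests have expected cost $O(N)$ in their ranges of $\Lambda$.

For the gap test, cap the means $np_i$ at $M$ as well. By Lemma 1, a capped count differs from its capped mean by more than $d$ with probability at most $4(np_i/M)e^{-d^2/(4M)}$. For $np_i>M$ this follows by comparison with a binomial of mean $M$. The sum over $i$ is $2\kappa\, e^{-n\epsilon^2/(7200\kappa)}\le\delta$. Suppose no such deviation occurs. Then (a) holds.

If $\mathtt{bias}_k\ge\epsilon$, the interval $[np_{(k+1)}+n\epsilon/2,\ np_{(k+1)}+n\epsilon]$ lies between the $(k+1)$-st and the first capped mean. It contains at most $\min(k,2/\epsilon)\le2\kappa$ capped means. So two consecutive capped means among the top $k+1$ differ by at least $n\epsilon/(6\kappa)=5d$. The corresponding sorted capped counts differ by at least $3d$, which gives (b).

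For the threshold test, condition on the first batch of votes. We always have

$$|B|\le\min(k,2/\epsilon)\le m,\qquad M\le2n/\kappa,\qquad J\subseteq[M/2,M],\qquad|J|\ge n\epsilon/10.$$

The right side of (5) is $O(\sqrt{n\kappa}\,L^{3/4}\Lambda^{-1/4})=O(\epsilon\sqrt{nN})$, so (5) holds for large $C$. The fresh counts are independent Poisson variables with means $np_i$, and Lemma 3 applies.

By (F1), all $\hat p_i$ are within $\epsilon/10$ of $p_i$, except with probability $100/(n\epsilon^2)\le100/\sqrt m\le\delta/2$. In that case each $i\notin B$ has $np_i<M-0.2n\epsilon\le x$. So with probability at least $1-\delta$, the set formed by the test is exactly $\{i\in S:np_i\ge x+\frac12\}$, which proves (a). On the same event, $\mathtt{bias}_k\ge\epsilon$ implies $np_{(1)}\ge M+n\epsilon/10\ge x+\frac12$, which proves (b). ∎

**Extension to unknown bias.** The rule can be made to stop early on easy HITs. For each $i\ge0$ with $2^i\epsilon\le1$, let $\epsilon_i=2^i\epsilon$ and $\delta_i=\delta/(2(i+1)^2)$. Run the rule with parameters $(\epsilon_i,\delta_i)$ in decreasing order of $i$, on fresh votes, until a set is returned or all levels give up.

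**Corollary 1.** *For $\epsilon\le1$ and $\delta\le1/20$, this rule satisfies (a) and (b) with probability at least $1-\delta$. With $\rho=\max(\epsilon,\mathtt{bias}_k)$, its expected cost is*

$$O\big(N(k,\ \rho,\ \delta/\log_2(2\rho/\epsilon))\big).$$

*Proof.* Correctness follows from $\sum_i\delta_i\le\delta$. Let $N_i=N(k,\epsilon_i,\delta_i)$. Halving $\epsilon$ multiplies $N$ by a factor in $[4,8]$, and replacing $\delta_{i+1}$ by $\delta_i$ divides it by a factor in $[1,2]$. So $2\le N_i/N_{i+1}\le8$.

Let $i^*$ be the largest index with $\epsilon_{i^*}\le\rho$. The levels $i\ge i^*$ cost $O(N_{i^*})$ in total. Level $i^*-t$ is reached with probability at most $40^{-t}$ and costs $O(8^tN_{i^*})$. The expected cost is therefore $O(N_{i^*})$, which gives the claim. ∎

## 6 Cutting at the largest vote difference

The suggestion in [1] is to cut where the vote difference is large. This section shows that the largest difference can mislead with many more votes than the threshold test needs.

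**Theorem 3.** *For every sufficiently large $k$ and every $n\ge n_0(k)$, there is a HIT with $k+1$ answers and $\mathtt{bias}_k=\Omega(\sqrt{(k\ln k)/n})$ with the following property. After $n$ votes, with probability at least $1/10$, the answers above the largest difference between adjacent sorted counts are not a top set.*

With $\delta=1/20$, Theorem 2 handles this HIT at expected cost $O(n/\ln^{3/2}k)$.

**Construction.** We first place $K=k+1$ points $\mu_i+\xi_i$ on the line, with independent standard normal $\xi_i$. Let $\bar\Phi(t)=\Pr[\xi_1>t]$, let $\zeta$ be a small absolute constant, and put

$$z=\sqrt{\ln K},\qquad h=z/100,\qquad\tau=4/z,\qquad\Delta=\zeta z,\qquad m=\Big\lfloor\frac{z^2}{20\,\bar\Phi(z)}\Big\rfloor=K^{1/2+o(1)}.$$

There are $\lceil K^{1/4}\rceil$ *cells*, centered at $10z,20z,\dots$. The cell with center $c$ has a *pair* of two means at $c$, and two *walls* of $m$ means each at $c\pm(z+h)$. Its *core* is $(c-h,c+h)$ and its *zone* is $[c-h-\tau,c+h+\tau]$.

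The other $(1-o(1))K$ means are *fillers*. They occupy the smallest nonnegative multiples of $\Delta$ that are at distance at least $z+h$ from every center. The largest filler mean $U$ is at least $K\Delta/2$. Wall and filler points together form the *background*.

*Proof of Theorem 3.* Three events have probability $1-o(1)$ as $K\to\infty$.

*(i) Both end pieces of length $\tau$ of every zone contain background points.* A point of the adjacent wall falls in such a piece with probability $\bar\Phi(z-\tau)-\bar\Phi(z)=(e^4-1+o(1))\bar\Phi(z)$. So the piece is empty with probability at most $K^{-2}$.

*(ii) Every gap of length at least $2h$ between consecutive background points lies in a zone.* Cut the line into blocks at the multiples of $h/2$. Consider the $O(K)$ blocks in $[0,U]$ outside the cores. A block between a core and its wall is at least as likely to receive a wall point as the piece in (i). Any other block has at least $1/(400\zeta)-1$ filler means in its middle half, and each of these points leaves the block with probability at most $e^{-h^2/128}=K^{-\Omega(1)}$. For small $\zeta$, each block is therefore empty with probability at most $K^{-2}$. We include in (ii) that all these blocks are occupied.

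The expected number of points outside $[-h/2,U+h/2]$ is at most $2\sum_{t\ge0}\bar\Phi(h/2+t\Delta)+2K\bar\Phi(8z)=o(1)$. If there are none, a gap of length at least $2h$ must meet a core. By (i), it lies in that zone.

*(iii) Some core contains no point.* A cell's own walls and pair avoid its core with probability at least $(1-\bar\Phi(z))^{2m}(2\bar\Phi(h))^2\ge K^{-1/5}$. These events are independent across cells, so one of them occurs with probability $1-o(1)$. The expected number of fillers and points of other cells that enter a core, summed over all cores, is $O(K^{1/4}\bar\Phi(z)+K\bar\Phi(8z))=o(1)$.

Condition on every pair point being within $3z$ of its mean. This has probability $1-o(1)$, preserves independence, and keeps each pair out of the other zones. Fix a background that satisfies (i) and (ii). The pair points then only subdivide background gaps. So every gap of length at least $2h$ lies in the zone of some center $c$, and contains $(c-h+\tau,\,c+h-\tau)$.

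Say that $c$ *wins* if the largest gap has length at least $2h$ and contains $c$. Ties have probability zero. Fix all points except the pair of $c$, and call its two noises $\xi$ and $\xi'$. A win requires $|\xi|,|\xi'|\ge h-\tau$. If a win is possible at all, it occurs whenever $|\xi|,|\xi'|>h+\tau$. Indeed, moving the pair out of the zone can only enlarge the gap at $c$, and does not affect the other zones. So, given a win, the event $\{\xi<-h-\tau,\ \xi'>h+\tau\}$ has probability at least

$$(1-o(1))\,\frac{\bar\Phi(h+\tau)^2}{4\,\bar\Phi(h-\tau)^2}=\frac{e^{-4h\tau}}4-o(1)>0.21.$$

By (i)–(iii), some cell wins with overall probability $1-o(1)$. Hence, with probability at least $1/5$, the largest gap has the first member of some pair below it and the second member above it.

Finally, fix a large $K$ and let $p_i=1/K+(\mu_i-\bar\mu)/\sqrt{nK}$, where $\bar\mu$ is the average mean. Then move probability $1/n$ from the second member of each pair to the first. For large $n$ this defines a HIT with

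$$\mathtt{bias}_k\ge\frac{K\Delta/2}{\sqrt{nK}}=\frac\zeta2\sqrt{\frac{K\ln K}n}.$$

As $n\to\infty$, the central limit theorem shows that $\big(\sqrt{K/n}\,(X_i-n/K)\big)_i$ converges in law to $(\mu_i+\xi_i)_i$ minus its average. The event that a unique largest gap inverts a pair is open and invariant under a common shift. So it has probability at least $1/10$ for large $n$. On this event the output is not a top set. ∎

## 7 Discussion and Conclusions

For IID votes, $\epsilon\le1/4$ and $\delta\le1/20$, Theorems 1 and 2 determine the worst-case cost of returning a top set up to an absolute constant. When $\ln\kappa=O(\ln(1/\delta))$, looking for a large vote difference, as suggested in [1], is optimal in the form of the gap test. When $\ln\kappa$ is much larger, a rule can use chance gaps in the counts, and the lower bound shows exactly how much they are worth.

Our constants are large, and the threshold test is used only when $2\kappa\ge\delta^{-10}$. It establishes the true rate, but we do not offer it as a practical procedure. Theorem 3 concerns a fixed number of votes and does not cover every sequential rule based on vote differences. The optimal cost of each individual HIT at moderate confidence remains open, as does the extension to workers with known quality scores.
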